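# Interpolation Meets Regression: Locating $p$-adic Lines of Best Fit Using One Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Every line that minimises the sum of the $p$-adic sizes of its residuals passes through two of the data points. We prove this theorem of Baker and Molla-Aliod, together with the existence of a minimiser, by choosing both points at once and writing down Lagrange's interpolation formula. The proof needs no change of coordinates and no sequence of improving moves. The same argument handles hyperplanes over any ultrametric field.

## 1 Introduction

This paper looks for the simplest reason why $p$-adic regression lines pass through their data. Baker and Molla-Aliod (2022) discovered the phenomenon while modelling noun plurals, and their fitting algorithm depends on it.

Fix a prime $p$. The $p$-adic absolute value is given by $|0|_p=0$ and $|p^e a/c|_p=p^{-e}$, where $e$ is an integer and $a,c$ are integers prime to $p$. For instance, $|12|_2=\frac14$ and $|\frac1{16}|_2=16$. It is multiplicative and satisfies the strong triangle inequality

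$$|s+t|_p\le\max(|s|_p,|t|_p).$$

Gouvêa (1997) gives the background. We need nothing beyond these facts.

## 2 Regression as interpolation

Let $(x_1,y_1),\dots,(x_N,y_N)$ be points with rational coordinates. A line $\ell(x)=mx+b$ with rational coefficients has residuals and loss

$$r_i=y_i-\ell(x_i),\qquad f(\ell)=\sum_{i=1}^N|r_i|_p .$$

We may replace $\mathbb Q$ by $\mathbb Q_p$ throughout.

When $x_j\ne x_k$, write $\ell_{jk}$ for the line through the $j$th and $k$th points, and call it a *secant*. There are finitely many secants. Let $f^*$ be the least of their losses.

### 2.1 Mathematical Challenges

To justify searching only the secants, we must compare an arbitrary line with one of them. Earlier direct proofs move the line so that it picks up one data point at a time, checking that each move preserves the gains already made.

The secant can instead be named in advance. If no residual is zero, take the pair that maximises

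$$\left|\frac{x_j-x_k}{r_jr_k}\right|_p .$$

This rule favours points that are close to the line and far from each other. The secant through them fits every data point at least as well as the original line does.

### 2.2 Data

We assume only that the $x_i$ are not all equal. Repeated $x$ values and repeated points are allowed.

The assumption is necessary, because a line $y=mx+b$ cannot contain two different points with the same $x$ value. Baker and Molla-Aliod treat the excluded case by admitting the vertical line, which then contains all the data.

## 3 Results

**Theorem 1.** *Every line $\ell$, with residuals $r_i$, satisfies*

$$f(\ell)\;\ge\; f^*+\min_{x_j\ne x_k}\bigl(|r_j|_p+|r_k|_p\bigr).\tag{1}$$

*Consequently $f$ attains its minimum, and every minimising line passes through two data points with different $x$ values.*

The proof is in Appendix A.

As an illustration, take $p=2$ and Baker and Molla-Aliod's data set $(0,0),(1,0),(1,1),(1,2),(1,3)$. All four secants have loss $\frac52$. The line $y=4$ has residuals of sizes $\frac14,\frac14,1,\frac12,1$, so its loss is $3$. Our rule selects the first two points. Their secant $y=0$ has residuals of sizes $0,0,1,\frac12,1$. In this example (1) is an equality.

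The method extends to any number of variables.

**Theorem 2.** *Let $K$ be a field with a non-Archimedean absolute value. Let $v_1,\dots,v_N$ span $K^d$, and let $y_1,\dots,y_N\in K$. Then*

$$f(\theta)=\sum_{i=1}^N|y_i-\theta\cdot v_i|$$

*attains its minimum on $K^d$. Every minimiser satisfies $\theta\cdot v_i=y_i$ for $d$ indices $i$ whose vectors $v_i$ are linearly independent.*

Taking $v_i=(X_i,1)$ gives the hyperplane theorem of Baker, McCallum and Pattinson (2025, Theorem 1), without their assumption that equal inputs have equal outputs. The proof is in Appendix B, and Theorem 1 does not depend on it.

### 3.1 What has been simplified?

Table 1 compares our argument with the two earlier direct proofs.

| | Baker and Molla-Aliod (2022) | Baker et al. (2025) | This paper |
|---|---|---|---|
| Finding the points | Shift the line, then rotate it | Solve for a direction, move along it, repeat | Take one maximum |
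| Bounding the loss | A separate estimate for each move | Reorder the data and split the sum into four ranges | One identity, valid at every point |
| Supporting steps | Impose four conditions on the data, then remove them | Track the fitted points until the process stops | One limit, for zero residuals |
| Existence of a minimiser | Assumed | From the iteration | From (1) |

*Table 1: The steps in each proof.*

The 2025 proof is the simplest earlier one known to us. Its improving step can be written much more briefly than it was published, especially in the plane. However it is written, a step guarantees only one new data point, so it must be repeated to reach a secant from an arbitrary line. Our proof has no intermediate lines to track, and the single inequality (1) gives both conclusions of the theorem. The cost is the short limit in Appendix A.2.

## 4 Related Work

Theorem 1's conclusion about minimising lines is due to Baker and Molla-Aliod (2022, Appendix A). Baker, McCallum and Pattinson (2025) extended it to hyperplanes, proved existence, and noted that their proof works over any ultrametric field. Both papers use the strong triangle inequality to show that no residual grows, as we do.

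Lezeau et al. (2026, Section 5.3) obtain existence and interpolation within a general theory of optimisation on polydisc spaces. Martins (2025, Section 4.2) shows that, for the largest-residual loss and data in general position, some optimal fit interpolates. We cite these two works for their statements and have not compared their proofs with ours in detail.

Maximising a determinant to keep interpolation coefficients small is a classical device. It underlies Fekete points, Auerbach's lemma and the maximal-volume principle of Goreinov and Tyrtyshnikov (2001). See also Martinsson et al. (2006), and Sommariva and Vianello (2010) for weighted Fekete points. Weighted determinants over valued fields are also the motivating example for valuated matroids (Dress and Wenzel, 1992; Murota and Tamura, 2001).

Our contribution is to apply this device with the reciprocals of the residuals as weights. Over the reals, the same choice bounds each new residual by three times the old one. The strong triangle inequality turns that factor of three into one.

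## 5 Conclusion

The two-point property of $p$-adic regression follows from Lagrange's formula at one well-chosen pair of points. Replacing Lagrange's formula with Cramer's rule gives the result in every dimension.

## References

Gregory Baker and Diego Molla-Aliod. 2022. Number theory meets linguistics: Modelling noun pluralisation across 1497 languages using 2-adic metrics. arXiv:2211.13124.

Gregory D. Baker, Scott McCallum and Dirk Pattinson. 2025. Linear regression in $p$-adic metric spaces. *p-Adic Numbers, Ultrametric Analysis and Applications*, 17(4):333–347. arXiv:2510.00043.

Andreas Dress and Walter Wenzel. 1992. Valuated matroids. *Advances in Mathematics*, 93:214–250.

Sergei Goreinov and Eugene Tyrtyshnikov. 2001. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 280:47–51.

Fernando Q. Gouvêa. 1997. *p-adic Numbers: An Introduction*. Springer.

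Paul Lezeau, Yiannis Fam, Anthea Monod and Yue Ren. 2026. Non-Archimedean polydisc spaces and applications to optimisation. arXiv:2606.07782.

André F. T. Martins. 2025. Learning with the $p$-adics. arXiv:2512.22692.

Per-Gunnar Martinsson, Vladimir Rokhlin and Mark Tygert. 2006. On interpolation and integration in finite-dimensional spaces of bounded functions. *Communications in Applied Mathematics and Computational Science*, 1.

Kazuo Murota and Akihisa Tamura. 2001. On circuit valuation of matroids. *Advances in Applied Mathematics*, 26:192–225.

Alvise Sommariva and Marco Vianello. 2010. Approximate Fekete points for weighted polynomial interpolation. *Electronic Transactions on Numerical Analysis*, 37.

## A Proof that an optimal line exists and that every optimal line is a secant

Subsection A.1 proves (1) when no residual is zero. Subsection A.2 drops that restriction and deduces the rest of Theorem 1.

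### A.1 A line that misses every point loses to a secant

Suppose every $r_i$ is nonzero. Put

$$D_{uv}=\frac{x_u-x_v}{r_ur_v},$$

and choose $j,k$ to maximise $|D_{jk}|_p$. The $x_i$ are not all equal, so $D_{jk}\neq0$ and $x_j\ne x_k$.

The affine function $\ell_{jk}-\ell$ equals $r_j$ at $x_j$ and $r_k$ at $x_k$. Hence, for every $i$,

$$
y_i-\ell_{jk}(x_i)
= r_i-r_j\frac{x_i-x_k}{x_j-x_k}-r_k\frac{x_j-x_i}{x_j-x_k}
= r_i\left(1-\frac{D_{ik}}{D_{jk}}-\frac{D_{ji}}{D_{jk}}\right).
$$

Each term in the bracket has absolute value at most $1$, and therefore so does the bracket. Thus $\ell_{jk}$ has a residual of size at most $|r_i|_p$ at every $i$, and a zero residual at $j$ and $k$. Summing gives

$$f^*\le f(\ell_{jk})\le f(\ell)-|r_j|_p-|r_k|_p ,$$

which implies (1).

### A.2 Removing the restriction

For any line $\ell$, the line $\ell+p^t$ has residuals $r_i-p^t$, all nonzero once the integer $t$ is large. Apply (1) to this line and let $t\to\infty$. Since $|r_i-p^t|_p\to|r_i|_p$, we obtain (1) for $\ell$.

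By (1), no line has loss below $f^*$, a value that some secant attains. Also by (1), a line with loss $f^*$ has $r_j=r_k=0$ for some pair with $x_j\ne x_k$. ∎

## B Proof that the same holds for hyperplanes

Call a set $B$ of $d$ indices a *basis* if the vectors $v_j$, $j\in B$, are linearly independent. At least one basis exists. For each basis $B$, let $\theta_B$ be the unique solution of $\theta_B\cdot v_j=y_j$ for $j\in B$, and put $f^*=\min_B f(\theta_B)$.

Fix $\theta\in K^d$ and $\varepsilon>0$. Put $r_i=y_i-\theta\cdot v_i$ and $w_i=|r_i|+\varepsilon$. These positive weights replace the shift by $p^t$, so the argument also covers the trivial absolute value. Choose a set $B$ of $d$ indices to maximise

$$\frac{|\det(v_j)_{j\in B}|}{\prod_{j\in B}w_j}.$$

The maximum is positive, so $B$ is a basis.

For $i\notin B$, write $v_i=\sum_{j\in B}c_{ij}v_j$. By Cramer's rule, replacing $j$ with $i$ in $B$ multiplies the displayed quantity by $|c_{ij}|\,w_j/w_i$. Maximality therefore gives $|c_{ij}|\,w_j\le w_i$. Since $(\theta_B-\theta)\cdot v_j=r_j$ for $j\in B$, the strong triangle inequality yields

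$$|y_i-\theta_B\cdot v_i|=\Bigl|r_i-\sum_{j\in B}c_{ij}r_j\Bigr|\le w_i .$$

The residuals of $\theta_B$ on $B$ are zero, so summing gives

$$f^*\le f(\theta_B)\le f(\theta)-\sum_{j\in B}|r_j|+N\varepsilon .$$

Bound the sum below by its minimum over all bases $C$, and let $\varepsilon\to0$:

$$f(\theta)\ge f^*+\min_C\sum_{j\in C}|r_j| .$$

Thus $f^*$ is the minimum of $f$, and every $\theta$ that attains it has zero residuals on some basis. ∎
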